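# Order-Rate-Distortion Analysis of Quantizers with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the white-noise model of a quantizer with error feedback that drives a band-limited system, Ohno, Shiraki, Tariq and Nagahara showed that the optimal mean squared error decays as $O(\nu^{-\lambda})$. Here $\lambda$ is the oversampling ratio and $\nu-1$ is the signal-to-noise ratio of the static quantizer. Their optimum allows feedback filters of unlimited order. In the same model, we determine the optimal error for every filter order $n$, whenever $\lambda\ge2$ and $\nu^\lambda\ge2$, up to a factor that depends only on the in-band response of the system. This factor is finite under a logarithmic integrability condition, and it is absolute for a flat response. The lower bound holds for all stable filters of order $n$, and an explicit one-parameter design matches it. For a continuous positive in-band response and $\Lambda=\lambda\ln\nu\to\infty$, the ideal error is reached at the sharp threshold $n=\pi^{-2}\Lambda\ln\Lambda$. For bounded inputs and a subtractively dithered quantizer, we obtain corresponding bounds with no noise model and no overload, at the cost of two extra orders and an explicit number of extra bits.

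## I. Introduction

A quantizer with error feedback filters its past rounding errors and adds them to its input. This moves the error to frequencies at which the following system is insensitive. The $\Delta\Sigma$ modulator is the best-known example. Its cost is set by the number of quantization levels, the oversampling ratio $\lambda$, and the order $n$ of the feedback filter.

Many designs are available for a prescribed order. Optimal finite impulse response (FIR) filters go back to Spang and Schultheiss [2], and Ordentlich and Erez [3] identified them as linear predictors. Infinite impulse response (IIR) filters are usually chosen by simulation or numerical optimization [4], [5].

Rate-distortion results have mostly been obtained with no limit on the order. For bounded band-limited inputs, Güntürk [6] and Deift, Güntürk and Krahmer [7] constructed exponentially accurate one-bit modulators. In the white-noise model, the logarithmic integral constraint of Gerzon and Craven [8] leads to exact optima. These were found with pre- and post-filters by Derpich et al. [9], and without them by Ordentlich and Erez [3] and Ohno et al. [1]. In particular, [1] describes the optimal amplitude response by one parameter and shows that the mean squared error (MSE) is $O(\nu^{-\lambda})$. For a band-limited system, however, that response is not rational. These results do not say how much of the exponent a filter of order $n$ can deliver.

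In this paper, we answer this question in the model of [1], for $\lambda\ge2$ and $\nu^\lambda\ge2$. We first derive a lower bound on the MSE that charges for the order and contains the optimality equation of [1] as a special case. We then construct a filter of order $n$ from one parameter. If the logarithm of the in-band response is suitably integrable, the two bounds agree up to a factor independent of $n$, $\nu$ and $\lambda$. This is our main result, Theorem 3. For bounded $\nu$, it says that the MSE is comparable to $k\,\nu^{-\eta\lambda}$, where

$$
\frac{n}{\lambda\ln\nu}=\frac{2}{\pi^2}\,kK(k),\qquad \eta=\frac2\pi\,kK'(k),
$$

and $K$, $K'$ are the complete elliptic integrals. For continuous positive responses, we also locate the order at which the ideal MSE is reached. Finally, we transfer the bounds to dithered finite-level quantizers that never overload.

Several tools come from earlier work. Elliptic rational functions are due to Zolotarev and were brought into filter design by Cauer [10], [11]. Bounding a rational function of given degree by a potential follows Gonchar [12]. Our test density appears as an equilibrium measure in the work of Charlier and Claeys on Toeplitz determinants [13, Prop. 3.1], a polynomial problem that corresponds to FIR filters. We show that it also certifies the optimum when the poles are free. We are not aware of earlier matching bounds for this problem.

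## II. Quantizer with Error Feedback

We use the model of [1]. The input $x$ produces the output $x+R[z]w$, where $w$ is the error of the static quantizer and $R[z]-1$ is the feedback filter. This output passes through a system with amplitude response

$$
p_\lambda(\omega)=\begin{cases}p(\lambda\omega),&|\omega|\le\omega_c:=\pi/\lambda,\\0,&\omega_c<|\omega|\le\pi.\end{cases}
$$

We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$, $\|f\|^2=\langle|f|^2\rangle$ and $\Lambda=\lambda\ln\nu$. Sets of frequencies are measured by $d\omega/2\pi$.

**Assumption 1.** Overload is negligible, $w$ is white and uncorrelated with the input, and the variance at the input of the static quantizer is $\nu-1$ times the variance of $w$.

**Assumption 2.** The function $p\ge0$ is even and $0<\|p\|<\infty$. Moreover, $\lambda\ge2$ and $\nu^\lambda\ge2$.

Assumption 2 holds throughout, whereas Assumption 1 is dropped in Section V. Under Assumption 1, the MSE divided by the input variance is [1]

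$$
J(R)=\frac{\|p_\lambda R\|^2}{\nu-\|R\|^2}.\tag{1}
$$

We set $J(R)=\infty$ if $\|R\|^2\ge\nu$. A noise shaping filter of order at most $n$ is a real rational function

$$
R[z]=\prod_{i=1}^n\frac{z-\zeta_i}{z-\rho_i},\qquad|\rho_i|<1,\tag{2}
$$

with arbitrary zeros $\zeta_i$. Let $D_n=D_n(\nu,\lambda)$ be the infimum of (1) over these filters.

The optimum of [1] for unlimited order is the solution $D_\infty$ of

$$
\langle\ln(1+p_\lambda^2/D_\infty)\rangle=\ln\nu.\tag{3}
$$

Equivalently, $\langle\ln(1+p^2/D_\infty)\rangle=\Lambda$. Monotonicity and Jensen's inequality give

$$
e^{-\Lambda}\inf p^2\le D_\infty\le\frac{\|p\|^2}{e^\Lambda-1}.\tag{4}
$$

The upper bound is Theorem 4 of [1].

## III. Noise Shaping Filters of a Given Order

We begin with a constraint that every filter of order $n$ obeys (see Appendix A for the proof).

**Theorem 1.** *Let $h\ge0$ belong to $L^r$ for some $r>1$, with $\langle h\rangle=1$. Let $V$ be the maximum minus the minimum, on $|\zeta|=1$, of*

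$$
U(\zeta)=\big\langle(h-1)\ln|e^{j\omega}-\zeta|^2\big\rangle.
$$

*Then*

$$
\big\langle h\ln(1+p_\lambda^2/D_n)\big\rangle\le\ln\nu+nV+\langle h\ln h\rangle.\tag{5}
$$

The choice $h=1$ gives $D_n\ge D_\infty$. A better choice reflects the transition band that a filter of finite order needs. We describe this band by a parameter $k\in(0,1)$.

Let $K=K(k)$ and $K'=K(\sqrt{1-k^2})$ be the complete elliptic integrals of the first kind, and put

$$
t=\tan\frac\omega2,\quad a=\tan\frac{\omega_c}2,\quad b=\frac ak,\quad\omega_s=2\arctan b,\quad\tau=\frac{\pi K'}K.
$$

Note that $\pi/2\le\lambda a\le2$. We call $|t|\le a$ the *signal band*, $a<|t|<b$ the *transition band*, and $|t|\ge b$ the *outer band*. Define a continuous function $\varphi$ that equals $\tau$ on the signal band, vanishes on the outer band, and satisfies

$$
\varphi(t)=\frac{\pi b}K\int_{|t|}^b\frac{dy}{\sqrt{(y^2-a^2)(b^2-y^2)}},\qquad a\le|t|\le b.\tag{6}
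$$

Given $n\ge1$, $\nu$ and $\lambda$, we determine $k$ from $\ln\nu=n\langle\varphi\rangle$. After exchanging the integrations, this equation reads

$$
\ln\nu=\frac{2nb}K\int_0^{\pi/2}\frac{\arctan y}y\,d\phi,\qquad y=\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}.\tag{7}
$$

As $k$ increases, $y$ decreases, while $y/b$ and $K$ increase. The right-hand side therefore decreases strictly, and its limits are $\infty$ and $0$. Hence $k$ is unique and can be found by bisection. With this $k$, define

$$
\Delta_n(\nu,\lambda)=\frac{\omega_c}{\omega_s}\,e^{-n\tau}.\tag{8}
$$

The concavity of $\arctan$ and the bounds $\tau/\lambda\le\langle\varphi\rangle\le\tau\omega_s/\pi$ give

$$
k\le\omega_c/\omega_s\le1,\qquad k\Lambda\le n\tau\le\Lambda.\tag{9}
$$

Next, we recall the elliptic rational functions [10], [11]. For $l\ge1$, let $k_l$ be the modulus with $\pi K'(k_l)/K(k_l)=l\tau$, and define

$$
Z_l\big(a\operatorname{cd}(u,k)\big)=\operatorname{cd}\big(lK(k_l)u/K,\;k_l\big).
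$$

With $t_i=a\operatorname{cd}((2i-1)K/l,k)\in(0,a)$, one has

$$
Z_l(t)=\Big(\frac ta\Big)^{l\bmod2}\;\prod_{i=1}^{\lfloor l/2\rfloor}\frac{t^2-t_i^2}{a^2-t_i^2}\cdot\frac{1-t_i^2/b^2}{1-t^2t_i^2/(ab)^2}.\tag{10}
$$

Moreover, $|Z_l|\le1$ on the signal band, $|Z_l|\ge1$ elsewhere, and $|Z_l|\ge Z_l(b)$ on the outer band. We set $Z_0=1$ and

$$
F_n(t)=\frac ta\,Z_{n-1}(t).
$$

The factor $t/a$ makes the ripple decay along the outer band. This keeps our constants independent of $n$ and $\lambda$.

Let $g\ge0$ be a bounded rational function of $t^2$ of degree at most $n$, and let $s>0$. Then $1+sg$ is a ratio of two positive polynomials in $\cos\omega$ of degree at most $n$. By the Fejér–Riesz theorem, there is a minimum-phase filter (2) with

$$
|R|^2=\frac A{1+sg},\qquad\ln A=\langle\ln(1+sg)\rangle.\tag{11}
$$

The optimal response of [1] has the form (11), with the nonrational function $p_\lambda^2$ in place of $g$. We use the following substitute (see Appendix B).

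**Theorem 2.** *Let $k$ solve (7). If $k\le1/2$ or $n\tau\ge2$, let $R_n$ be the filter (11) with*

$$
g=\frac1{1+F_n^2},\qquad s=2^{-11}e^{n\tau}.
$$

*Otherwise, let $R_n=1$. Then $R_n$ has order at most $n$, it satisfies $|R_n|^2\le\nu$ on the unit circle, and*

$$
J(R_n)\le10^4\,\|p\|^2\,\Delta_n(\nu,\lambda).
$$

## IV. Rate-Distortion Analysis

The system enters our lower bound through the constant

$$
G_p=\|p\|^2\exp\left(-\int_0^1\ln^+\!\frac{\|p\|^2}{p^2(\pi y)}\,\frac{dy}{\sqrt{1-y^2}}\right).
$$

It equals $\|p\|^2$ for a flat response. It is positive whenever the integral converges, for example if $p$ is continuous and positive, or is the amplitude response of a nonzero stable rational filter. Our main result is proved in Appendix C.

**Theorem 3.** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
\tfrac13\,G_p\,\Delta_n(\nu,\lambda)\le D_n(\nu,\lambda)\le10^4\,\|p\|^2\,\Delta_n(\nu,\lambda).\tag{12}
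$$

Thus, if $G_p>0$, no placement of $n$ poles and $n$ zeros improves on $R_n$ by more than a fixed factor. The numerical constants have not been optimized. By (9), $\Delta_n\to\nu^{-\lambda}$ as $n\to\infty$, which recovers the decay rate of [1].

The ideal MSE depends on $\nu$ and $\lambda$ only through $\Lambda$. For bounded $\nu$, this remains true at every order, up to constants (see Appendix D).

**Theorem 4.** *Suppose that $G_p>0$ and $\nu\le\nu_0$. Define $\hat k\in(0,1)$ and $\eta$ by*

$$
\frac n\Lambda=\frac2{\pi^2}\,\hat kK(\hat k),\qquad\eta=\frac2\pi\,\hat kK'(\hat k).\tag{13}
$$

*Then $D_n\asymp\hat k\,\nu^{-\eta\lambda}$, where $\asymp$ means that the ratio lies between two positive constants depending only on $p$ and $\nu_0$.*

In particular, for fixed $\nu$, the MSE decays exponentially in $\lambda$ if and only if the order grows at least linearly in $\lambda$. At low orders, the expansion $e^{-\tau}=(kK/2\pi)^2(1+O(k^4))$ gives

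$$
D_n\asymp\Big(\frac{\pi n}{4\lambda\ln\nu}\Big)^{2n+1},\qquad1\le n\le\Lambda^{4/5}.
$$

This is the familiar law $\lambda^{-(2n+1)}$, together with its optimal dependence on $n$.

Since $\eta<1$ for every finite $n/\Lambda$, a linear order does not reach the ideal MSE. The next theorem finds the order that does, with no upper bound on $\nu$ (see Appendix E).

**Theorem 5.** *Let $p$ be continuous and positive on $[-\pi,\pi]$. Consider any sequence of parameters with $\Lambda\to\infty$, and write*

$$
n=\frac\Lambda{\pi^2}\,(\ln\Lambda+T).
$$

*Then $D_n/D_\infty\to1$ if $T\to+\infty$, and $D_n/D_\infty\to\infty$ if $T\to-\infty$.*

## V. Design of Noise Shaping Filters without Overload

We now drop Assumption 1. Consider a uniform quantizer with $M\ge2$ levels and step $d$, which overloads outside $[-Md/2,Md/2]$. An independent dither, uniform on $[-d/2,d/2]$, is added before it and subtracted after it. The loop starts at rest, and the input is any sequence bounded by one in absolute value.

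If overload has probability zero, each error sample is uniform on $[-d/2,d/2]$ given the past [14]. The errors are then independent. The input of the static quantizer has supremum $1+d\|R\|_1/2$, where $\|R\|_1$ is the $\ell_1$ norm of the impulse response. Hence overload is excluded for all inputs exactly when $d(M-\|R\|_1)\ge2$.

The steady-state MSE is $d^2\|p_\lambda R\|^2/12$. Its infimum over overload-free designs of order at most $n$ is therefore

$$
E_n(M,\lambda)=\inf_{\|R\|_1<M}\frac{\|p_\lambda R\|^2}{3(M-\|R\|_1)^2}.\tag{14}
$$

Appendix F shows that the same function $\Delta_n$ governs this quantity.

**Theorem 6.** *For this dithered quantizer and every $n\ge1$,*

$$
E_n(M,\lambda)\ge\tfrac19\,G_p\,\Delta_n(M^2,\lambda).
$$

*Conversely, suppose that $\nu^\lambda\ge2$ and*

$$
M\ge\sqrt\nu\,\big(11+7\ln\nu+51n/\lambda\big).\tag{15}
$$

*Then the filter $(1-z^{-1})^2R_n[z]$ gives*

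$$
E_{n+2}(M,\lambda)\le\tfrac13\,10^4\,\|p\|^2\,\Delta_n(\nu,\lambda).
$$

For $n=O(\Lambda)$, the two bounds differ, apart from their constants, by two orders and $\log_2(1+\ln\nu)+O(1)$ bits, uniformly in $\lambda$. We make no claim about undithered quantizers.

## VI. Numerical Examples

The table evaluates (13). It lists the largest fraction $\eta$ of the ideal exponent that is available at a given order.

| $\hat k$ | 0.087 | 0.259 | 0.500 | 0.707 | 0.866 | 0.966 |
|---|---|---|---|---|---|---|
| $n/\Lambda$ | 0.028 | 0.084 | 0.171 | 0.266 | 0.378 | 0.542 |
| $\eta$ | 0.213 | 0.456 | 0.686 | 0.835 | 0.929 | 0.983 |

To illustrate the prefactor in (8), take $p=1$ and $R=(z-1)/(z-\rho)$. Then $\|R\|^2=2/(1+\rho)$, and $\|p_\lambda R\|^2\sim\pi^2/(3\lambda^3(1-\rho)^2)$ as $\lambda\to\infty$. Choose $1-\rho=\frac43\ln\nu$, and let first $\lambda\to\infty$ and then $\nu\to1$. We obtain $J\sim9\pi^2/(16\Lambda^3)$, whereas $\Delta_1\sim\pi^3/(16\Lambda^3)$. The ratio is $9/\pi$, well below the upper constant in (12).

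## VII. Conclusions

In the white-noise model, and for band-limited systems with $G_p>0$, one scalar equation determines the optimal MSE of every filter order up to a constant factor. It yields the exact trade-off between order and error exponent. For continuous positive responses, it also identifies the order needed for the ideal MSE. The same function bounds the MSE of dithered quantizers without overload. The best constants in (12) remain open.

## Appendix A. Proof of Theorem 1

By Hölder's inequality, $U$ is continuous. It is harmonic off the unit circle, including at infinity, because $\langle h-1\rangle=0$. By the maximum principle, any two of its values differ by at most $V$.

For a filter (2), Jensen's formula gives $\langle\ln|R|^2\rangle=2\sum_i\ln^+|\zeta_i|\ge0$. Therefore,

$$
\langle h\ln|R|^2\rangle=\langle\ln|R|^2\rangle+\sum_{i=1}^n\big(U(\zeta_i)-U(\rho_i)\big)\ge-nV.
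$$

If $J=J(R)$ is finite, (1) is equivalent to $\nu=\langle(1+p_\lambda^2/J)|R|^2\rangle$. Restrict this integral to $\{h>0\}$ and apply Jensen's inequality with the probability density $h$. This gives

$$
\ln\nu\ge\Big\langle h\ln\frac{(1+p_\lambda^2/J)|R|^2}h\Big\rangle\ge\langle h\ln(1+p_\lambda^2/J)\rangle-nV-\langle h\ln h\rangle.
$$

The case $h=1$ shows that $D_n\ge D_\infty>0$. Letting $J$ decrease to $D_n$ proves (5) by monotone convergence. ∎

## Appendix B. Proof of Theorem 2

We first bound $F_n$ from below, for any $k\in(0,1)$. For $a\le t\le b$, we have $t=a\operatorname{cd}(jv,k)$ with $\pi v/K=\tau-\varphi(t)$. Put $y=l(\tau-\varphi)/2$. The theta-product formula for $\operatorname{cd}$ [15, §§20.5, 22.2] gives

$$
Z_l(t)=\cosh y\prod_{i\ge1}\frac{c_{2i}}{c_{2i-1}},\qquad c_i=1+\frac{\sinh^2y}{\cosh^2(il\tau/2)}.
$$

The $c_i$ decrease to one, and $c_1\le2$. Hence $Z_l\ge(\cosh y)/c_1\ge e^y/4$. This bound also holds for $l=0$. Apply it to $Z_1=t/a$ and to $Z_{n-1}$, and use $|Z_{n-1}|\ge Z_{n-1}(b)$ on the outer band. We obtain

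$$
F_n^2\ge2^{-8}e^{n(\tau-\varphi)}\max(1,t^2/b^2),\qquad|t|\ge a.\tag{16}
$$

We need two further estimates. Let $\kappa=\omega_s/\pi$ be the measure of $\{|t|\le b\}$. Since $d\omega/2\pi=dt/(\pi(1+t^2))$,

$$
\int_{|t|\ge b}\frac{b^2}{t^2}\,\frac{d\omega}{2\pi}\le\frac{2b}{\pi(1+b^2)}\le\kappa.\tag{17}
$$

If $k\le1/2$, then $K\le\pi/\sqrt3$. Replacing $y^2-a^2$ by $y^2$ in (6) then gives

$$
\varphi(t)\ge\sqrt3\,\operatorname{arccosh}(b/t),\qquad a\le t\le b.\tag{18}
$$

Suppose that $k\le1/2$ or $n\tau\ge2$. Then $n\varphi\ge2$ on $\{|t|\le b/2\}$. For $k\le1/2$ this follows from (18), and otherwise this set lies in the signal band. By (16) and $g\le1$, we have at all frequencies

$$
\ln(1+sg)\le n\varphi+\ln\Big(e^{-n\varphi}+\tfrac18\min(1,b^2/t^2)\Big).
$$

Integrate separately over $|t|\le b/2$, over $b/2<|t|<b$, and over the outer band. The first set has measure at least $\kappa/2$, and the second at most $\kappa/2$. With $n\langle\varphi\rangle=\ln\nu$ and (17),

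$$
\ln A\le\ln\nu+\frac\kappa2\ln\Big(e^{-2}+\frac18\Big)+\frac\kappa{16}+\frac\kappa8\le\ln\nu-0.48\kappa.
$$

Thus $|R_n|^2\le A\le\nu$ and $\nu-\|R_n\|^2\ge0.48\kappa A$. On the signal band, $g\ge1/2$, so $|R_n|^2\le2A/s$. Since $\lambda\kappa=\omega_s/\omega_c$,

$$
J(R_n)\le\frac{2\|p\|^2}{0.48\,\lambda\kappa s}=\frac{4096}{0.48}\,\|p\|^2\Delta_n\le10^4\|p\|^2\Delta_n.
$$

In the remaining case, (9) gives $\Delta_n\ge e^{-2}/2$. The claim follows from $J(1)=\|p\|^2/(\lambda(\nu-1))\le\|p\|^2/\ln2$. ∎

## Appendix C. Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, let $h=0$ on the transition band, and elsewhere let

$$
h(\omega)=\sqrt{\frac{\cos\omega-\cos\omega_s}{\cos\omega-\cos\omega_c}}.
$$

*Step 1: the potential of $h$.* This step is also contained in [13]. For $|\zeta|<1$, let

$$
\Phi(\zeta)=\frac{\sqrt{1-\zeta e^{j\omega_s}}\sqrt{1-\zeta e^{-j\omega_s}}}{\sqrt{1-\zeta e^{j\omega_c}}\sqrt{1-\zeta e^{-j\omega_c}}},
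$$

with principal square roots. This function belongs to the Hardy space $H^{3/2}$. Its boundary values equal $h$ on the signal and outer bands. On the transition band they are imaginary, and $\operatorname{Im}\Phi$ has the sign of $\omega$. Thus $h=\operatorname{Re}\Phi$ and $\langle h\rangle=\Phi(0)=1$.

Expanding the logarithm in a power series shows that $U=\operatorname{Re}\Psi$ in the disk, where

$$
\Psi(\zeta)=-\int_0^\zeta(\Phi(\xi)-1)\frac{d\xi}\xi.
$$

Along the circle,

$$
dU=\operatorname{Im}\Phi\,d\omega,\qquad d\operatorname{Im}\Psi=-(h-1)\,d\omega.
$$

Hence $U$ equals its minimum on the whole signal band and its maximum on the whole outer band.

*Step 2: the value of $V$.* Extend $t$ to the disk by $t=j(1-\zeta)/(1+\zeta)$. The function $f=(\pi/K)\operatorname{sn}^{-1}(t/a,k)$ maps the disk conformally onto the rectangle $|\operatorname{Re}f|<\pi$, $0<\operatorname{Im}f<\tau$. On the circle, $\operatorname{Im}f=\tau-\varphi$. The real part increases by $2\pi$ along the signal band, decreases by $2\pi$ along the outer band, and is constant on each of the two remaining arcs.

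Both $f'$ and $\Psi'$ belong to $H^1$. Hence $f$ and $\Psi$ are absolutely continuous on the circle, and $\oint\Psi\,df=0$. Taking real parts and integrating by parts gives

$$
-2\pi V=\oint U\,d\operatorname{Re}f=\oint\operatorname{Im}\Psi\;d\operatorname{Im}f=\int_{-\pi}^\pi(\tau-\varphi)(h-1)\,d\omega.
$$

Therefore, $V=\langle(h-1)\varphi\rangle$. Let $\theta$ be the mass of $h\,d\omega/2\pi$ on the signal band. Our choice of $k$ yields

$$
\ln\nu+nV=n\langle h\varphi\rangle=n\tau\theta.\tag{19}
$$

*Step 3: the remaining terms.* On the outer band, $h\le1$. Thus $h\ln h\le0$ there, and $\theta\ge\omega_s/\pi$. On the signal band, put $y=\omega/\omega_c$. The concavity of $-\cos\sqrt u$ on $[0,\pi^2]$ gives

$$
h\le\sqrt{\frac{\omega_s^2-\omega^2}{\omega_c^2-\omega^2}}\le\frac{\omega_s}{\omega_c\sqrt{1-y^2}}.
$$

Let $\mu$ be the probability measure $h\,d\omega/(2\pi\theta)$ on the signal band. Its density in $y$ is at most $1/(2\sqrt{1-y^2})$. Consequently, $\int\ln p_\lambda^2\,d\mu\ge\ln G_p$, and

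$$
\int\ln h\,d\mu\le\ln\frac{\omega_s}{\omega_c}-\int_0^1\frac{\ln\sqrt{1-y^2}}{\sqrt{1-y^2}}\,dy=\ln\frac{\omega_s}{\omega_c}+\frac\pi2\ln2.
$$

Divide (5) by $\theta$ and use (19) to obtain

$$
\ln\frac{G_p}{D_n}\le n\tau+\ln\frac{\omega_s}{\omega_c}+\frac\pi2\ln2.
$$

Since $2^{\pi/2}<3$, this proves (12). ∎

## Appendix D. Proof of Theorem 4

Let $k$ solve (7). If $b\ge2$, then $k\le1/2$, and (18) gives $\varphi\ge\ln b$ on $\{|t|\le1\}$. This set has measure $1/2$, so $\ln\nu\ge\frac12\ln b$. In all cases, therefore, $b\le\max(2,\nu_0^2)$.

Put $H(k)=\pi^2n/(2kK)$, so that $H(\hat k)=\Lambda$. By (7) and the mean value theorem, for some $y\in[a,b]$,

$$
\Lambda=H(k)\,\frac a{\arctan a}\,\frac{\arctan y}y.
$$

The function $y/\arctan y$ is increasing and lies between $1$ and $1+y$. Hence $\Lambda\le H(k)\le(1+b)\Lambda$, and

$$
k\le\hat k\le(1+b)k,\qquad k\le\omega_c/\omega_s\le(1+b)k.
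$$

Let $E(k)\ge1$ be the complete elliptic integral of the second kind. The standard identities

$$
\frac{d\tau}{dk}=-\frac{\pi^2}{2k(1-k^2)K^2},\qquad\frac{d(kK)}{dk}=\frac{E(k)}{1-k^2}
$$

give $d(n\tau)/dH=k/E(k)\le k$. It follows that

$$
0\le n\tau(k)-n\tau(\hat k)\le\hat k\,b\,\Lambda\le(1+b)\,a\lambda\ln\nu\le2(1+b)\ln\nu_0.
$$

Thus $\Delta_n\asymp\hat k\,e^{-n\tau(\hat k)}$. Since $n\tau(\hat k)=\eta\Lambda$, Theorem 3 completes the proof. ∎

## Appendix E. Proof of Theorem 5

We use the standard relation $1-k\sim8e^{-\pi^2/\tau}$ as $k\to1$.

*Below the threshold.* Fix $T_0>0$. Since $D_n$ is nonincreasing in $n$, it suffices to treat $n=\lfloor\Lambda(\ln\Lambda-T_0)/\pi^2\rfloor$ and then let $T_0\to\infty$. Let $k$ solve (7), and put $L=n\tau$ and $Y=\Lambda-L$. By (9), $\tau\to0$, so $k\to1$ and $L\sim\Lambda$.

The number $Y$ is the contribution of the transition band to $n\lambda\langle\varphi\rangle$. The substitution $y\mapsto ab/y$ in (6) shows that $\varphi(\sqrt{ab})=\tau/2$. Hence, once $k\ge1/2$,

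$$
Y\ge\frac{L\lambda}\pi\big(\arctan\sqrt{ab}-\arctan a\big)\ge\frac{L(1-k)}{12}.
$$

If $Y\le L/\ln\Lambda$, then $\pi^2/\tau=\pi^2n/L\le\ln\Lambda-T_0+1$. For large $\Lambda$, this gives $Y\ge c\,e^{T_0}$ with an absolute constant $c>0$. Since $L/\ln\Lambda\to\infty$, we conclude that $\liminf Y\ge c\,e^{T_0}$ in either case. By (4), (9) and (12),

$$
\frac{D_n}{D_\infty}\ge\frac{G_p}{6\|p\|^2}\,k\,e^Y.
$$

Letting $T_0\to\infty$ proves the divergence.

*Above the threshold.* Fix $\epsilon\in(0,1)$. The constants below may depend on $p$ and $\epsilon$. Instead of (7), choose

$$
k=(1+\epsilon/\Lambda)^{-1},\qquad l=\lceil(\Lambda+\ln\Lambda)/\tau\rceil.
$$

Then $l\le\pi^{-2}\Lambda(\ln\Lambda+O(1))$.

Put $c=1/(4\max p^2)$. There is a polynomial $W$ in $t^2$, of degree bounded independently of $\lambda$, such that $W\ge c$ everywhere and

$$
(1+\epsilon)^{-2}\le Wp_\lambda^2\le(1+\epsilon)^{-1}\quad\text{on the signal band}.
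$$

Indeed, $\lambda a\le2$ implies that the $p_\lambda$ are equicontinuous as functions of $(t/a)^2\in[0,1]$. We may therefore take $W=c+W_0^2$, where $W_0$ is a Bernstein polynomial, of sufficiently large fixed degree, of $((1+\epsilon)^{-3/2}p_\lambda^{-2}-c)^{1/2}$.

Let $R$ be the filter (11) with

$$
g=\frac1{W(1+\epsilon F_l^2)},\qquad\frac1s=(1+\epsilon)^2e^{2\epsilon}D_\infty.
$$

Its order is at most $l+O(1)$, which is eventually at most $n$. On the signal band, $p_\lambda^2\le g\le(1+\epsilon)^2p_\lambda^2$. By (4), $D_\infty\to0$ and $s=O(e^\Lambda)$. The three bands contribute to $\lambda\ln A$ as follows.

- The signal band contributes at most $\Lambda-2\epsilon+o(1)$, by (3).
- The transition band has measure at most $\epsilon/(\lambda\Lambda)$, and $\ln(1+sg)\le\Lambda+O(1)$. It contributes at most $\epsilon+o(1)$.
- On the outer band, (16) gives $sg\le O(1/\Lambda)\,b^2/t^2$. By (17), it contributes $o(1)$.

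Thus $A\le\nu$ for large $\Lambda$, and

$$
\|R\|^2+s\|p_\lambda R\|^2\le\langle(1+sg)|R|^2\rangle=A\le\nu.
$$

This means that $J(R)\le1/s$. Since $\epsilon$ is arbitrary and $D_n\ge D_\infty$, the ratio tends to one. ∎

## Appendix F. Proof of Theorem 6

Since $\|R\|\le\|R\|_1<M$, we have $(M-\|R\|_1)^2\le M^2-\|R\|^2$. Thus $3E_n(M,\lambda)\ge D_n(M^2,\lambda)$, and the lower bound follows from (12).

For the upper bound, let $S=(1-z^{-1})^2R_n$. On the signal band, $|S|^2\le4|R_n|^2$. It suffices to prove

$$
\|S\|_1\le M-2\sqrt\nu,\tag{20}
$$

because (14) then gives $3E_{n+2}\le\|p_\lambda R_n\|^2/\nu\le J(R_n)$. If $R_n=1$, then $\|S\|_1=4$ and (20) holds.

Otherwise, let $\rho_i$ be the poles of $R_n$, written as in (2). Hardy's inequality [16] states that $\|S\|_1\le1+\pi\langle|dS/d\omega|\rangle$. The Levin–Rusak inequality [17, (1.1)], together with $|R_n|\le\sqrt\nu$, states that

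$$
\Big|\frac{dR_n}{d\omega}\Big|\le\sqrt\nu\sum_i\frac{1-|\rho_i|^2}{|e^{j\omega}-\rho_i|^2}.
$$

The mean of $|1-e^{j\omega}|$ is $4/\pi$. The Poisson integral of $|1-e^{j\omega}|^2$ at $\rho$ is $2(1-\operatorname{Re}\rho)$. Hence

$$
\|S\|_1\le1+8\sqrt\nu+2\pi\sqrt\nu\sum_i(1-\operatorname{Re}\rho_i).\tag{21}
$$

It remains to bound the sum. Let $y_i=\tan(\omega_i/2)$, $1\le i\le n$, be the zeros of $F_n$. They all lie in the signal band. By the construction of $R_n$, for some constant $C>0$,

$$
(1+sg)(1+F_n^{-2})=\frac{F_n^2+1+s}{F_n^2}=C\prod_i\frac{|e^{j\omega}-\rho_i|^2}{|e^{j\omega}-e^{j\omega_i}|^2}.
$$

For $|\rho|\le1$, we have $\langle\cos\omega\,\ln|e^{j\omega}-\rho|^2\rangle=-\operatorname{Re}\rho$. Integrating the nonnegative logarithm of the last display against $\cos\omega$ gives

$$
\sum_i(\cos\omega_i-\operatorname{Re}\rho_i)\le\ln A+\langle\ln(1+F_n^{-2})\rangle.
$$

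Off the signal band, $|F_n|\ge|t|/a$. On it, (10) gives $1\ge|F_n|\ge\prod_i(|t-y_i|/a)$. Using $d\omega/2\pi\le dt/\pi$ and $\int\ln^+(a/|t|)\,dt=2a$, we obtain

$$
\langle\ln(1+F_n^{-2})\rangle\le\frac{2a}\pi(1+\ln2+2n)\le\frac{5n}\lambda.
$$

Finally, $\sum_i(1-\cos\omega_i)\le n\pi^2/(2\lambda^2)\le3n/\lambda$. The sum in (21) is therefore at most $\ln\nu+8n/\lambda$. Together with (15), this proves (20). ∎

## References

[1] S. Ohno, T. Shiraki, M. R. Tariq, and M. Nagahara, "Rate-distortion analysis of quantizers with error feedback," arXiv:1609.01383, 2016.

[2] H. A. Spang and P. M. Schultheiss, "Reduction of quantizing noise by use of feedback," *IRE Trans. Commun. Syst.*, vol. 10, 1962.

[3] O. Ordentlich and U. Erez, "Performance analysis and optimal filter design for sigma-delta modulation via duality with DPCM," arXiv:1501.01829.

[4] R. Schreier, "An empirical study of high-order single-bit delta-sigma modulators," *IEEE Trans. Circuits Syst. II*, vol. 40, 1993.

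[5] S. Callegari and F. Bizzarri, "Optimal design of the noise transfer function of ΔΣ modulators: IIR strategies, FIR strategies, FIR strategies with preassigned poles," *Signal Processing*, 2015.

[6] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, 2003.

[7] P. Deift, C. S. Güntürk, and F. Krahmer, "An optimal family of exponentially accurate one-bit sigma-delta quantization schemes," *Comm. Pure Appl. Math.*, vol. 64, 2011.

[8] M. A. Gerzon and P. G. Craven, "Optimal noise shaping and dither of digital signals," 87th AES Convention, 1989.

[9] M. S. Derpich, E. I. Silva, D. E. Quevedo, and G. C. Goodwin, "On optimal perfect reconstruction feedback quantizers," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[10] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[11] S. J. Orfanidis, "Lecture notes on elliptic filter design," Rutgers University, 2006.

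[12] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[13] C. Charlier and T. Claeys, "Asymptotics for Toeplitz determinants: perturbation of symbols with a gap," arXiv:1409.0435.

[14] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.

[16] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[17] A. Baranov and R. Zarouf, "A model space approach to some classical inequalities for rational functions," arXiv:1310.1182.
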